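# Distributed Nyström Kernel Learning at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed kernel ridge regression with Nyström and communications (DKRR-NY-CM) is a Newton-type iteration whose fixed point is the estimator trained on the pooled data. We ask whether an iterate can be better than this fixed point, and show that it can, by a power of the sample size $N$. Pooled kernel ridge regression saturates at the rate $N^{-2/(2+\gamma)}$, where $\gamma$ is the capacity exponent. When the averaged Newton step overshoots by a factor of two, a single communication cancels the leading bias, and the unchanged iteration attains the minimax rate $N^{-2r/(2r+\gamma)}$ for regularity up to $r=2$. We produce this overshoot in two ways: by a skewed partition, which handles Sobolev kernels with unknown input distribution, and by the usual uniform partition with very many processors, which handles two homogeneous designs. Conversely, a uniformly contracting run always saturates once the Nyström error is negligible. The iteration can therefore beat the saturated rate only where it stops contracting.

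## 1. Introduction

Kernel ridge regression (KRR) is commonly scaled up by restricting it to $m$ Nyström centers and dividing the data among $p$ processors. Yin et al. (2021) combine the two devices and add $M$ rounds of communication, each of which averages local Newton steps on the global gradient. They bound the error of this algorithm, DKRR-NY-CM, by the error of the pooled estimator plus a geometrically small remainder.

Such an argument makes the pooled estimator a ceiling. The ceiling matters for smooth targets, because KRR gains nothing from regularity beyond $r=1$ (Li et al., 2023). We ask whether it belongs to the algorithm or only to its analysis.

The average of the local inverse Hessians dominates the inverse of the global Hessian, so every step overshoots. Plain averaging is over-regularized, and the first step carries it past the pooled estimator toward the target. We prove three results about this effect.

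1. **Skewed partitions.** An explicit partition that ignores the labels makes every fixed odd iterate minimax optimal. For Sobolev and Matérn kernels this holds for $1<r\le 3/2$ under every nondegenerate input distribution, and for $r\le2$ in the examples of Section 6. The spectral radius of the iteration tends to one.
2. **Uniform partitions.** For periodic Sobolev kernels with uniform inputs, and for kernels with independent features, sampling fluctuations alone can produce the required overshoot. This happens with $p\asymp N^{2r/(2r+\gamma)}$ processors and a regularization parameter computed from the inputs.
3. **Necessity.** If the spectral radius stays bounded away from one from below, every iterate saturates. Even iterates also saturate at the edge of stability.

For the kernel and input distribution used in the experiments of Yin et al., and targets with $r=2$, one communication improves the rate from $N^{-4/5}$ to $N^{-8/9}$.

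Section 2 reviews related work, and Section 3 fixes notation. Section 4 describes the two constructions, Section 5 states the theorems, and Section 6 gives examples. The proofs are in the supplementary part.

## 2. Related Work

Averaged local KRR was analyzed by Zhang et al. (2015), and its limit on the number of processors by Shang and Cheng (2017). Lin et al. (2020) added Newton–Raphson communications. Their strategy was adapted to random features (Liu et al., 2021), Nyström centers (Yin et al., 2021) and robust gradient descent (Meng et al., 2026). These works use communication to recover the pooled rate with more processors.

For the square loss, the iteration is that of DANE (Shamir et al., 2014) and GIANT (Wang et al., 2018). Its overshoot is known as inversion bias, and several methods remove it (Dereziński & Mahoney, 2019; Dereziński et al., 2020; Romanov et al., 2024). We use it instead to cancel the regularization bias. The phrase "edge of stability" is borrowed from Cohen et al. (2021).

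Saturation can also be avoided by changing the estimator. Examples are spectral algorithms (Blanchard & Mücke, 2018; Lin & Cevher, 2020), bias-corrected local KRR (Guo et al., 2017) and Richardson extrapolation in the regularization parameter (Bach, 2021). The last is closest to our mechanism. Our contribution is to show that the existing communication step performs this extrapolation, and to identify when it does.

## 3. Background

Let $D=\{(x_i,y_i)\}_{i=1}^N$ be an i.i.d. sample from $\rho$. Let $\mathcal H$ be a separable RKHS with norm $\|\cdot\|$ and a measurable kernel satisfying $K(x,x)\le\kappa^2$. Write $S:\mathcal H\to L^2(\rho_X)$ for the inclusion, and set $C=S^*S$, $L=SS^*$ and $C_t=C+tI$. For a positive operator $T$, let $\langle u,v\rangle_T=\langle u,Tv\rangle$. We abbreviate $\|v\|_{C_\lambda}$ to $\|v\|_\lambda$, and $\|\cdot\|_\rho$ is the $L^2(\rho_X)$ norm.

### 3.1. Distributed KRR with Nyström

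The centers are $m$ training inputs drawn uniformly without replacement. Their kernel sections span $\mathcal H_m$. Let $P$ be the orthogonal projection onto $\mathcal H_m$, and $P^\perp=I-P$. For a partition $D=\bigcup_{j=1}^pD_j$, define

$$\omega_j=\frac{|D_j|}{N},\qquad \hat C_j=\frac1{|D_j|}\sum_{i\in D_j}K_{x_i}\otimes K_{x_i},\qquad \zeta_j=\frac1{|D_j|}\sum_{i\in D_j}y_iK_{x_i},$$

$$H_j=\hat C_j+\lambda I,\qquad J_j=(P\hat C_jP+\lambda I)^{-1}P,\qquad A=\sum_j\omega_jJ_j .$$

The symbols $\hat C,\zeta,H,J$ denote the same objects for all of $D$. The pooled estimator is $f_D=J\zeta$, which is exact KRR when $m=N$.

### 3.2. Communications

DKRR-NY-CM computes

$$\bar f^0=\sum_j\omega_jJ_j\zeta_j,\qquad \bar f^l=\bar f^{l-1}-A(H\bar f^{l-1}-\zeta),\quad l=1,\dots,M. \tag{1}$$

Let $\Theta=AH-I$, acting on $\mathcal H_m$. Then

$$\bar f^M-f_D=(-\Theta)^M(\bar f^0-f_D). \tag{2}$$

The operator $\Theta$ is self-adjoint for $\langle\cdot,\cdot\rangle_H$, and it is positive semidefinite because inversion is operator convex. We denote its spectral radius by $\varrho$. The iteration is a contraction exactly when $\varrho<1$.

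## 4. DKRR-NY-CM at the Edge of Stability

### 4.1. Motivation

Suppose that the target $f$ lies in $\mathcal H_m$. The bias of $f_D$ is $-\lambda Jf$. By Lemma 1 below, the bias of $\bar f^M$ is exactly

$$-\lambda\big(I-(-\Theta)^{M+1}\big)Jf. \tag{3}$$

For even $M$, the additional factor is at least $I$. For odd $M$, it vanishes wherever $\Theta=I$. Informally, $\bar f^0$ then has the bias of KRR with parameter $2\lambda$, and one round reflects it through $f_D$, which has parameter $\lambda$. The first-order bias cancels.

The difficulty is to make $\Theta$ close to $I$ on all smooth functions at once, with polynomial accuracy, while leaving (1) unchanged.

### 4.2. Two Critical Configurations

**Skewed partition.** Heuristically, a processor whose inputs have density $w_j$ relative to $\rho_X$ overshoots near $x$ by the factor $1/w_j(x)$. We therefore want $\sum_j\omega_j/w_j(x)=2$ for every $x$.

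Fix a function $\varphi:X\to\mathbb R$ and set $\psi_1=\sqrt2\cos\varphi$ and $\psi_2=\sqrt2\sin\varphi$. We use the endpoint of Wilson's (1927) score interval,

$$\Pi(\psi,q)=\frac{2q+\psi^2+\psi\sqrt{\psi^2+4q(1-q)}}{2(1+\psi^2)} .$$

For $0<q<1$, it lies in $(0,1)$ and solves $(\Pi-q)^2=\psi^2\Pi(1-\Pi)$. Equivalently,

$$\frac{q^2}{\Pi}+\frac{(1-q)^2}{1-\Pi}=1+\psi^2. \tag{4}$$

> **Algorithm 1: DKRR-NY-CM with a skewed partition**
>
> **Input:** $D$, $\varphi$, $\lambda$, $m$, an odd $M$, and $p$ divisible by 4.
>
> 1. For $\nu=1,2$, let $\hat F_\nu(q)=\frac1N\sum_i\Pi(\psi_\nu(x_i),q)-q$. Find $q_\nu\in\{0,1/N,\dots,1\}$ with $|\hat F_\nu(q_\nu)|\le1/N$.
> 2. Form four groups $(\nu,\pm)$ of $p/4$ processors each.
> 3. Send each record independently to group $(\nu,+)$ with probability $\pi_{\nu,+}(x_i)=\frac12\Pi(\psi_\nu(x_i),q_\nu)$, and to group $(\nu,-)$ with probability $\pi_{\nu,-}(x_i)=\frac12-\pi_{\nu,+}(x_i)$. Choose its processor uniformly within the group.
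> 4. Run (1).

Step 1 can be done by bisection. Indeed, $\hat F_\nu(0)\ge0\ge\hat F_\nu(1)$, and $\hat F_\nu$ is 1-Lipschitz because $0\le\partial_q\Pi\le2$.

**Uniform partition.** Split the data at random into equal blocks. Let $g\in\mathcal H_m$ be a unit leading eigenfunction of the empirical covariance $\tilde C$ of the centers. The overshoot on $g$ is measured by

$$\hat\beta(\lambda)=\frac{\langle \hat Cg,A\hat Cg\rangle}{\langle g,\hat Cg\rangle}. \tag{5}$$

This function is continuous and decreasing, and it involves no labels. Choose $\lambda$ with $\hat\beta(\lambda)\approx2$, and run (1) with an odd $M$.

### 4.3. Complexity Analysis

With $n=N/p$, iteration (1) costs each processor $O(m^2n+m^3)$ time, $O(mn+m^2)$ memory and $O(m)$ communicated numbers for fixed $M$. The skewed partition adds $O(N\log N)$ scalar operations in total. Tuning by (5) adds one exchange of $m$-vectors and $O(\log N)$ exchanges of scalars.

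## 5. Theoretical Analysis

Let $\mathcal R(\hat f)$ be the expectation of $\|\hat f-f_{\mathcal H}\|_\rho^2$ over the labels, given the inputs, the centers and the partition. Constants $c,c'$ may depend on the kernel, on $\rho$, on the quantities in the assumptions and, in upper bounds, on $M$. They do not depend on $N,p,m$ or $\lambda$. The notation $\tilde O$ hides powers of $\log N$. All statements are for sufficiently large $N$.

### 5.1. Basic Assumptions

**Assumption 1.** $\mathbb E[y\mid x]=f_{\mathcal H}(x)$ for some $f_{\mathcal H}\in\mathcal H$, and $\operatorname{Var}(y\mid x)\le\sigma^2$.

**Assumption 2.** $\operatorname{tr}(CC_t^{-1})\le Qt^{-\gamma}$ for all $t>0$, where $0<\gamma\le1$.

**Assumption 3.** $f_{\mathcal H}=C^{r-1/2}v$ with $\|v\|\le R$ and $r>1$.

Assumptions 2 and 3 are the usual capacity and source conditions. Their minimax rate is $N^{-2r/(2r+\gamma)}$ (Blanchard & Mücke, 2018). Unlike Yin et al., we require the model to be well specified.

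The next assumption is used only for the skewed partition. We give $\operatorname{ran}L^\alpha$ the norm $\|L^{-\alpha}\cdot\|_\rho$.

**Assumption 4.** Each of $\cos\varphi$ and $\sin\varphi$ takes both signs with positive probability. For some integer $k$ and every smooth $2\pi$-periodic $F$, multiplication by $F\circ\varphi$ is bounded on $\operatorname{ran}L^{r-1}$, with norm at most $c\|F\|_{C^k}$.

Section 6 verifies this assumption for Sobolev kernels.

### 5.2. Optimal Learning Rate with a Skewed Partition

**Theorem 1.** *Under Assumptions 1–4, let $1<r\le2$, let $M$ be odd, and take*

$$\lambda=N^{-\frac1{2r+\gamma}},\qquad 4\le p\le \frac{N^{\frac{r+\gamma}{2r+\gamma}}}{\log^2N},\qquad m\ge N^{\frac r{2r+\gamma}}\log^2N .$$

*With probability at least $1-1/N$, Algorithm 1 satisfies*

$$\mathcal R(\bar f^M)\le cN^{-\frac{2r}{2r+\gamma}} .$$

*If $f_{\mathcal H}\ne0$, then $\varrho=1+o(1)$ on the same event.*

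*Proof.* See Appendix C. ∎

The choice $p\asymp m\asymp\sqrt N$ is always admissible. It gives the faster rate with $O(N^{1.5})$ time and $O(N)$ memory per processor.

### 5.3. Optimal Learning Rate with a Uniform Partition

We consider kernels $K(x,x')=\sum_k\mu_k\phi_k(x)\overline{\phi_k(x')}$ of two kinds.

- **Model (I), independent features.** The functions $\phi_1,\phi_2,\dots$ are real and uniformly bounded. Under $\rho_X$ they are i.i.d. and symmetric, with variance one. The eigenvalues decrease and satisfy $\mu_k\asymp k^{-1/\gamma}$ with $\gamma<1$. Set $r^*=2$.
- **Model (S), periodic Sobolev kernels.** The inputs are uniform on $(\mathbb R/2\pi\mathbb Z)^d$. For $k\in\mathbb Z^d$, $\phi_k(x)=e^{\mathrm ik\cdot x}$ and $\mu_k=(1+|k|^2)^{-s}$, where $s>d/2$ and $s\ge1$. Set $\gamma=d/(2s)$ and $r^*=1+1/s$.

**Theorem 2.** *In either model, suppose that Assumptions 1 and 3 hold with $1<r\le r^*$. Let $M$ be odd, and use a uniform partition with*

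$$n=N/p\asymp N^{\frac\gamma{2r+\gamma}},\qquad m\ge\min\Big\{N,\ n^{\frac{r-\gamma}{1-\gamma}}\Big\}.$$

*With probability at least $1-1/N$, the equation $\hat\beta(\lambda)=2$ has a solution, and every $\lambda$ with $|\hat\beta(\lambda)-2|\le N^{-\frac{r-1}{2r+\gamma}}$ gives*

$$\mathcal R(\bar f^M)=\tilde O\big(N^{-\frac{2r}{2r+\gamma}}\big).$$

*If $f_{\mathcal H}\neq0$, every such $\lambda$ has $\varrho\ge1-o(1)$.*

*Proof.* See Appendix D. ∎

Here the partition, the sampling of centers and the iteration are all those of Yin et al. Only the values of $p$, $m$ and $\lambda$ differ.

### 5.4. Saturation of Stable Iterations

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold, $f_{\mathcal H}\ne0$, and $\operatorname{Var}(y\mid x)\ge\sigma_0^2>0$. Suppose that the eigenvalues of $C$ satisfy $\mu_k\ge ck^{-1/\gamma}$. Fix $\chi\in(0,1)$ and let $m\ge N^{1/(2+\gamma)}\log^2N$. With probability at least $1-1/N$,*

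$$\mathcal R(\bar f^M)\ge c'N^{-\frac2{2+\gamma}}$$

*simultaneously for all partitions, all $\lambda>0$ and all $M\ge0$ that are chosen without the labels and satisfy*

$$\varrho^{M+1}\le1-\chi\ \text{ if $M$ is odd},\qquad \varrho^{M+1}\le1/\chi\ \text{ if $M$ is even}.$$

*Proof.* See Appendix E. ∎

For $p=1$ we have $\varrho=0$, so the theorem covers the pooled estimator with any $\lambda$. For exact KRR, that case is the saturation effect proved by Li et al. (2023).

When the hypotheses of Theorems 1 and 3 both hold, the errors of a single run alternate. Rounds $1,3,\dots$ are minimax optimal, while rounds $0,2,\dots$ and the fixed point are polynomially worse.

### 5.5. Compared with the Related Work

Table 1 lists conditions under which each method is known to attain $N^{-2r/(2r+\gamma)}$.

*Table 1. Conditions for the minimax rate, with logarithmic and arbitrarily small power factors omitted.*

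| Method | Regularity | $p$ | $m$ |
|---|---|---|---|
| Pooled KRR | $r\le1$ | – | – |
| DKRR-CM (Lin et al., 2020) | $r\le1$ | $N^{\frac{(2r+\gamma-1)(M+1)}{(2r+\gamma)(M+2)}}$ | – |
| DKRR-NY-CM (Yin et al., 2021) | $r\le1$ | $N^{\frac{(2r+\gamma-1)(M+1)}{(2r+\gamma)(M+2)}}$ | $N^{\frac1{2r+\gamma}}$ |
| Distributed spectral algorithms (Lin & Cevher, 2020) | up to the filter's qualification | $N^{\frac{2r+\gamma-1}{2r+\gamma}}$ | – |
| DKRR-NY-CM (Theorem 1) | $1<r\le2$ | $N^{\frac{r+\gamma}{2r+\gamma}}$ | $N^{\frac r{2r+\gamma}}$ |
| DKRR-NY-CM (Theorem 2) | $1<r\le r^*$ | $N^{\frac{2r}{2r+\gamma}}$ | $\min\{N,n^{\frac{r-\gamma}{1-\gamma}}\}$ |

The last two rows need additional structure. Theorem 1 requires control of the partition and Assumption 4. Theorem 2 uses more processors than the other rows, but it requires a homogeneous design, and its $p$ is a prescribed order rather than an upper limit.

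## 6. Examples

We verify Assumption 4 in two settings. The spaces $\operatorname{ran}L^\alpha$ form a Hilbert scale, and bounded functions are multipliers of $L^2(\rho_X)$. By interpolation, it suffices to prove the multiplier bound on $\operatorname{ran}L^\alpha$ for one $\alpha\ge r-1$.

**Arbitrary input distributions, $r\le3/2$.** Let $\mathcal H$ be the restriction of a Sobolev space $H^s(\mathbb R^d)$ to $X$, up to equivalence of norms. Matérn kernels are of this type. Let $\rho_X$ be any distribution other than a point mass. Choose an affine $\varphi$ that equals $\pi/4$ and $5\pi/4$ at two points of the support, which gives the sign condition. Smooth functions with bounded derivatives are multipliers of $\mathcal H$, and hence of its quotient $\operatorname{ran}L^{1/2}$.

**Densities bounded above and below, $r\le2$.** For the kernel of Model (S) with any such density, $\operatorname{ran}L=H^{2s}$, and the first coordinate serves as $\varphi$. For $K(x,x')=1+\min(x,x')$ on $[0,1]$, differentiating $Lu$ twice shows that

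$$\operatorname{ran}L=\{f\in H^2[0,1]:f'(0)=f(0),\ f'(1)=0\},$$

with equivalent norms. Take a smooth $\varphi$ that equals $\pi/4$ near 0 and $5\pi/4$ near 1. Multiplication by $F\circ\varphi$ then preserves the boundary conditions.

The last kernel is the one used in the experiments of Yin et al., and it has $\mu_k\asymp k^{-2}$. For $r=2$, Theorem 1 gives the rate $N^{-8/9}$ after one communication, while Theorem 3 limits the pooled estimator to $N^{-4/5}$. These statements are asymptotic, and we report no numerical experiments.

## 7. Conclusions

The pooled estimator is not a statistical ceiling for DKRR-NY-CM. When the averaged Newton step overshoots by a factor of two, odd iterates are minimax optimal beyond the saturation point of KRR, and uniformly contracting runs cannot match them. We do not know whether $r^*=1+1/s$ is sharp in Model (S), or whether a suitable partition exists for every bounded kernel.

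# SUPPLEMENTARY

## A. Notations and Preliminaries

Write $f=f_{\mathcal H}$. Assumption 3 gives $\|C^{-1/2}f\|\le c$, so

$$|\langle f,z\rangle|\le c\|z\|_\rho\qquad\text{for all }z\in\mathcal H. \tag{6}$$

The operator $H_j^{1/2}J_jH_j^{1/2}$ is an orthogonal projection. We use the relations $J_jH_jP=P$, $J_jH_jJ_j=J_j$ and $0\preceq J_j\preceq H_j^{-1}$, together with their pooled versions. In particular, $\langle f,z\rangle=\langle Jf,z\rangle_H$ for $z\in\mathcal H_m$.

**Proposition 1** (Rudi et al., 2015; Proposition 2 in Yin et al., 2021). *Let $\hat\Sigma$ be the empirical covariance of $k$ i.i.d. inputs with covariance $\Sigma$. Let $0<t\le\|\Sigma\|$, and suppose that $\langle K_x,\Sigma_t^{-1}K_x\rangle\le b$ almost surely. With probability at least $1-2\delta$,*

$$\|\Sigma_t^{-1/2}(\hat\Sigma-\Sigma)\Sigma_t^{-1/2}\|\le\frac{2\ell(1+b)}{3k}+\sqrt{\frac{2\ell b}k},\qquad \ell=\log\frac{4\operatorname{tr}\Sigma}{t\delta}.$$

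We always take $\delta=N^{-10}$ and $t\ge N^{-c}$, so $\ell=O(\log N)$. The choice $b=\kappa^2/t$ is always valid. A bound at level $t$ also holds at every larger level.

The centers are an i.i.d. sample, so the proposition applies to $\tilde C$. Since $P^\perp$ projects onto $\ker\tilde C$, we have $P^\perp\preceq t(\tilde C+tI)^{-1}$. Hence, for every positive operator $\Sigma$,

$$\tilde C+tI\succeq\tfrac12C_t\ \text{ and }\ \Sigma\preceq bC_t\quad\Longrightarrow\quad\|P^\perp\Sigma P^\perp\|=\|\Sigma^{1/2}P^\perp\Sigma^{1/2}\|\le2bt. \tag{7}$$

This implication is deterministic, so no independence between the centers and the blocks is needed.

## B. Error Decomposition for DKRR-NY-CM

Let $F_Mv$ be the output of (1) on the labels $y_i=v(x_i)$. The output is linear in the labels, so the conditional mean of $\bar f^M$ is $F_Mf$.

**Lemma 1.** *For every $v\in\mathcal H$,*

$$F_Mv-v=-\lambda\big(I-(-\Theta)^{M+1}\big)Jv-P^\perp v+\eta,$$

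*where $\eta\in\mathcal H_m$ and $\|\eta\|_H\le\big(1+\varrho^M(2+\varrho)\big)\|\hat C^{1/2}P^\perp v\|$.*

*Proof.* We have $J_j\hat C_jv=Pv-\lambda J_jv+J_j\hat C_jP^\perp v$. On these labels, therefore,

$$\bar f^0=Pv-\lambda Av+\eta_0,\qquad f_D=Pv-\lambda Jv+\eta_\infty,$$

where $\eta_0=\sum_j\omega_jJ_j\hat C_jP^\perp v$ and $\eta_\infty=J\hat CP^\perp v$. Since $A=AHJ=(I+\Theta)J$, equation (2) gives the identity with $\eta=\eta_\infty+(-\Theta)^M(\eta_0-\eta_\infty)$.

For $z\in\mathcal H_m$, Cauchy–Schwarz and $J_j\hat C_jJ_j\preceq J_j$ give

$$\langle z,\eta_0\rangle_H=\sum_j\omega_j\langle\hat C_j^{1/2}J_jHz,\hat C_j^{1/2}P^\perp v\rangle\le\langle Hz,AHz\rangle^{1/2}\|\hat C^{1/2}P^\perp v\|.$$

Thus $\|\eta_0\|_H\le\sqrt{1+\varrho}\,\|\hat C^{1/2}P^\perp v\|$. The same argument with one block gives $\|\eta_\infty\|_H\le\|\hat C^{1/2}P^\perp v\|$. ∎

The next lemma reduces Theorems 1 and 2 to a bound on

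$$\Delta=\sum_j\omega_jH_j^{-1}f-2H^{-1}f,$$

which does not involve the centers.

**Lemma 2.** *Let $0<\tau\le\lambda\le1$ and $\Lambda\ge1$. Suppose that, for all $j$,*

$$C_\lambda\preceq\Lambda H_j,\qquad H\preceq2C_\lambda,\qquad\|P^\perp CP^\perp\|\le\tau,\qquad\|P^\perp\hat C_jP^\perp\|\le\tau. \tag{8}$$

*(a) If $\|C^{-1/2}v\|\le1$, then*

$$\|J_jv-PH_j^{-1}v\|_\lambda\le2\Lambda\tau/\lambda,\qquad |\langle v,(H_j^{-1}-J_j)v\rangle|\le4\Lambda\tau/\lambda.$$

*The same bounds hold for $J$ and $H$.*

*(b) For odd $M$,*

$$\mathcal R(\bar f^M)\le c\Lambda^{c}\Big(\lambda^2\|\Delta\|_\lambda^2+\tau^2+\frac{\operatorname{tr}(C_\lambda^{-1}\hat C)}N\Big).$$

*(c) If $f\ne0$ and $\|\Delta\|_\lambda+\Lambda\tau/\lambda\to0$, then $\varrho\ge1-o(1)$.*

*Proof.* (a) Let $u=H_j^{-1}v$. Then $\|\hat C_j^{1/2}u\|^2\le\langle v,H_j^{-1}v\rangle\le\Lambda$ and $\|P^\perp v\|\le\sqrt\tau$. From $\lambda u=v-\hat C_ju$ we obtain $\|P^\perp u\|\le2\sqrt{\tau\Lambda}/\lambda$.

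Next, $J_jv-Pu=J_j\hat C_jP^\perp u$. Its $H_j$-norm is at most $\|\hat C_j^{1/2}P^\perp u\|\le2\sqrt\Lambda\,\tau/\lambda$, which proves the first bound. The second follows from

$$\langle v,u-J_jv\rangle=\langle P^\perp v,P^\perp u\rangle-\langle v,J_jv-Pu\rangle.$$

The pooled operators satisfy (8) by averaging, so the same proof applies to them.

(b) For all $z$, $\|Pz\|_\lambda\le\|z\|_\lambda+\sqrt{\tau+\lambda}\,\|z\|\le3\|z\|_\lambda$. Part (a) therefore yields

$$\|(A-2J)f\|_\lambda\le3\|\Delta\|_\lambda+c\Lambda\tau/\lambda. \tag{9}$$

Condition (8) gives $1+\varrho\le2\Lambda$ and $\Lambda^{-1}C_\lambda\preceq H\preceq2C_\lambda$. For odd $M$,

$$(I-\Theta^{M+1})Jf=(I+\Theta+\dots+\Theta^M)(2J-A)f.$$

Also $\|P^\perp f\|\le c\sqrt\tau$, so both $\|P^\perp f\|_\rho$ and $\|\hat C^{1/2}P^\perp f\|$ are at most $c\tau$. Lemma 1 and (9) now bound the bias by $c\Lambda^c(\lambda\|\Delta\|_\lambda+\tau)$.

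Let $\varepsilon_i=y_i-f(x_i)$. By (2), the centered estimator is $\xi_\infty+(-\Theta)^M(\xi_0-\xi_\infty)$, where

$$\xi_0=\frac1N\sum_j\sum_{i\in D_j}\varepsilon_iJ_jK_{x_i},\qquad\xi_\infty=\frac1N\sum_i\varepsilon_iJK_{x_i}.$$

Since $0\preceq J_j\preceq\Lambda C_\lambda^{-1}$, we have $\|J_jK_x\|_\lambda\le\Lambda\|C_\lambda^{-1/2}K_x\|$, and likewise for $J$. Hence $\mathbb E\|\xi_0\|_\lambda^2$ and $\mathbb E\|\xi_\infty\|_\lambda^2$ are at most $\sigma^2\Lambda^2\operatorname{tr}(C_\lambda^{-1}\hat C)/N$. This proves (b).

(c) We have $\langle f,Af\rangle\le(1+\varrho)\langle f,Jf\rangle$ and $\langle f,Jf\rangle\ge\|Pf\|^2/(\kappa^2+1)\ge c$. By (6) and (9), $\langle f,Af\rangle=2\langle f,Jf\rangle+o(1)$. ∎

## C. Proof of Theorem 1

### C.1. Calibration

Let $F_\nu(q)=\mathbb E\,\Pi(\psi_\nu(x),q)-q$ and $\epsilon_N=\sqrt{\log N/N}$. By Assumption 4,

$$F_\nu(0)=\mathbb E\frac{\psi_\nu^2\mathbf 1\{\psi_\nu>0\}}{1+\psi_\nu^2}>0,\qquad F_\nu(1)=-\mathbb E\frac{\psi_\nu^2\mathbf 1\{\psi_\nu<0\}}{1+\psi_\nu^2}<0.$$

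Hoeffding's inequality and a union bound over the grid give $|F_\nu(q_\nu)|\le c\epsilon_N$. As $F_\nu$ is Lipschitz, $q_\nu\in[c_0,1-c_0]$ for a constant $c_0>0$.

Realize the assignments in step 3 with independent uniform variables attached to the records. Each concentration bound below is proved for a fixed grid pair $(q_1,q_2)\in[c_0,1-c_0]^2$ and fails with probability $O(N^{-10})$. A union bound over pairs and processors makes these bounds valid for the selected pair.

For a group $a$, let $\bar\pi_a=\mathbb E\pi_a(x)$ and $w_a=\pi_a/\bar\pi_a$, and let $\alpha_a$ be the fraction of records it receives. The functions $w_a$ are bounded above and below by positive constants. Each $1/w_a$ is a smooth periodic function of $\varphi$, with derivatives bounded uniformly over the pairs.

For the selected pair, both $\alpha_a$ and $\bar\pi_a$ are within $c\epsilon_N$ of $q_\nu/2$ when $a=(\nu,+)$, and of $(1-q_\nu)/2$ when $a=(\nu,-)$. By (4), uniformly in $x$,

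$$\sum_a\frac{\alpha_a}{w_a(x)}=\frac12\sum_{\nu=1}^2\big(1+\psi_\nu(x)^2\big)+O(\epsilon_N)=2+O(\epsilon_N). \tag{10}$$

### C.2. Reduction to Population Operators

Put $t=\lambda^r$. Chernoff's bound gives $|D_j|\ge cN/p\ge ct^{-1}\log^2N$. For a fixed pair, and given the assignments, the inputs in group $a$ are i.i.d. with law $w_a\rho_X$. Their covariance is $C^a=S^*w_aS$. Write $G_a=C^a+\lambda I$, which is comparable to $C_\lambda$.

Apply Proposition 1 at level $t$ to the centers, to each block and to the full sample. Together with (7), this gives (8) with $\Lambda=O(1)$ and $\tau=c\lambda^r$. Hoeffding's inequality also gives

$$\operatorname{tr}(C_\lambda^{-1}\hat C)\le Q\lambda^{-\gamma}+c\epsilon_N/\lambda\le c'\lambda^{-\gamma}.$$

For $j$ in group $a$, let $E_j=\hat C_j-C^a$. The resolvent identity gives

$$H_j^{-1}=G_a^{-1}-G_a^{-1}E_jG_a^{-1}+G_a^{-1}E_jH_j^{-1}E_jG_a^{-1}.$$

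The sum $\sum_{j\in a}\omega_jE_j$ is $\alpha_a$ times the covariance error of the whole group, which contains at least $cN$ records. Proposition 1 at level $\lambda$ therefore yields

$$\|G_a^{-1/2}E_jG_a^{-1/2}\|^2\le\frac{c\log N}{|D_j|\lambda}\le c\lambda^{r-1},\qquad\Big\|G_a^{-1/2}\Big(\sum_{j\in a}\omega_jE_j\Big)G_a^{-1/2}\Big\|\le\frac{c\epsilon_N}{\sqrt\lambda}\le c\lambda^{r-1}.$$

Similarly, $\|H^{-1}f-C_\lambda^{-1}f\|_\lambda\le c\epsilon_N/\sqrt\lambda$. Since $\|C_\lambda^{-1/2}f\|\le c$, we obtain

$$\|\Delta\|_\lambda\le\Big\|\sum_a\alpha_aG_a^{-1}f-2C_\lambda^{-1}f\Big\|_\lambda+c\lambda^{r-1}. \tag{11}$$

### C.3. Cancellation of the Bias

By Assumption 3 and the polar decomposition of $S$, we can write $f=S^*h$, where $h$ has norm at most $R$ in $\operatorname{ran}L^{r-1}$. By Assumption 4, $h_a=h/w_a$ has bounded norm in the same space. Define

$$z_a=C_\lambda^{-1}S^*h_a,\qquad d_a=h_a-Sz_a=\lambda(L+\lambda I)^{-1}h_a.$$

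Since $0<r-1\le1$, we have $\|d_a\|_\rho\le c\lambda^{r-1}$. Moreover $\lambda z_a=S^*d_a$, so

$$f-G_az_a=S^*w_a(h_a-Sz_a)-\lambda z_a=S^*\big((w_a-1)d_a\big).$$

As $\|C_\lambda^{-1/2}S^*\|\le1$, it follows that $\|G_a^{-1}f-z_a\|_\lambda\le c\lambda^{r-1}$. By (10),

$$\Big\|\sum_a\alpha_az_a-2C_\lambda^{-1}f\Big\|_\lambda\le\Big\|\Big(\sum_a\frac{\alpha_a}{w_a}-2\Big)h\Big\|_\rho\le c\epsilon_N.$$

Thus (11) gives $\|\Delta\|_\lambda\le c\lambda^{r-1}$. Lemma 2(b) bounds the risk by $c(\lambda^{2r}+\lambda^{-\gamma}/N)$, which is the claimed rate.

### C.4. The Spectral Radius

For $u,v\in\mathcal H$, Cauchy–Schwarz gives

$$\langle C_\lambda v,u\rangle\le\Big(\int\frac{v^2}{w_a}\,d\rho_X+\lambda\|v\|^2\Big)^{1/2}\|u\|_{G_a}.$$

Take the supremum over $\|u\|_{G_a}\le1$, square, and sum over $a$ using (10). This gives

$$\sum_a\alpha_a\langle C_\lambda v,G_a^{-1}C_\lambda v\rangle\le(2+o(1))\|v\|_\lambda^2 .$$

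By C.2, $J_j\preceq H_j^{-1}\preceq(1+o(1))G_a^{-1}$ and $H\preceq(1+o(1))C_\lambda$. Hence $A\preceq(2+o(1))H^{-1}$, that is, $\varrho\le1+o(1)$. Lemma 2(c) gives the reverse inequality. ∎

## D. Proof of Theorem 2

### D.1. The Mean Local Inverse

In both models, $\sup_x\langle K_x,C_t^{-1}K_x\rangle\le ct^{-\gamma}$. Let

$$I_n=[\underline\lambda,\bar\lambda],\qquad\underline\lambda=c_1n^{-1/\gamma},\qquad\bar\lambda=(\log^2N/n)^{1/\gamma},$$

where the small constant $c_1$ is chosen in Lemma 4. Define $W_j=C_\lambda^{1/2}H_j^{-1}C_\lambda^{1/2}$.

By Proposition 1, $\hat C_j+\bar\lambda I\succeq(1-o(1))C_{\bar\lambda}$ on an event $\mathcal E_j$ that depends only on $D_j$ and has probability at least $1-2N^{-10}$. On this event, for all $\lambda\in I_n$,

$$H_j\succeq(\lambda/\bar\lambda)(\hat C_j+\bar\lambda I)\succeq\Lambda^{-1}C_\lambda,\qquad\Lambda=2\bar\lambda/\underline\lambda=\tilde O(1). \tag{12}$$

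We always have $\|W_j\|\le1+\kappa^2/\lambda\le N$. Consequently $\mathbb E\|W_1\|^3=\tilde O(1)$ on $I_n$, and $\mathbb E\|W_1\|\le1+o(1)$ at $\bar\lambda$.

We work in the orthonormal basis $\sqrt{\mu_k}\phi_k$, complexifying in Model (S). Put $a_k=1/\mu_k$ and

$$\mathsf a=\operatorname{diag}(a_k),\qquad U=I+\lambda\mathsf a,\qquad\Gamma_{kl}=\frac1n\sum_{i\in D_1}\overline{\phi_k(x_i)}\phi_l(x_i).$$

Then

$$B:=C^{1/2}H_1^{-1}C^{1/2}=(\Gamma+\lambda\mathsf a)^{-1},\qquad W_1=U^{1/2}BU^{1/2}.$$

Here $\Gamma+\lambda\mathsf a$ is a bounded coercive form on $\{u:\sum_ka_k|u_k|^2<\infty\}$. The same is true of its variants below, so the resolvent identities apply.

In Model (I), changing the sign of one feature preserves the law of $B$. In Model (S), translating all inputs does so. These operations conjugate $B$ by diagonal sign or phase matrices, so $\mathbb EB$ is diagonal. Write $\mathbb EB=\operatorname{diag}(\beta_k)$, and let $\beta_\circ$ be the entry of the top eigenvalue. Thus $\circ=1$ in Model (I) and $\circ=0$ in Model (S).

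**Lemma 3.** *Uniformly in $\lambda\in I_n$ and $k$,*

$$|\beta_k-\beta_\circ|+|(1+\lambda a_k)\beta_k-\beta_\circ|=\tilde O\big((\lambda a_k)^{r-1}\big).$$

*Proof.* The numbers $\beta_\circ$, $\beta_k$ and $(1+\lambda a_k)\beta_k$ lie between 0 and $\mathbb E\|W_1\|$. This settles the case $\lambda a_k>1$. When $\lambda a_k\le1$, it suffices to show that $|\beta_k-\beta_\circ|=\tilde O((\lambda a_k)^{r^*-1})$.

*Model (I).* Let $\mathsf a'$ be $\mathsf a$ with entries 1 and $k$ exchanged, and let $B'=(\Gamma+\lambda\mathsf a')^{-1}$. By exchangeability, $B'$ has the law of $B$ with these two indices exchanged. Hence $\mathbb EB'_{11}=\beta_k$. The identity $B'-B=\lambda B'(\mathsf a-\mathsf a')B$ and Cauchy–Schwarz give

$$|\beta_k-\beta_1|\le\lambda a_k\,\mathbb E\|W_1\|^2.$$

*Model (S).* Let $D^\pm=\lambda\operatorname{diag}(a_{l\pm k}-a_l)_l$ and $B^\pm=(\Gamma+\lambda\mathsf a+D^\pm)^{-1}$. Since $\Gamma$ is Toeplitz, $B^\pm$ is a shift of $B$, and $B^\pm_{00}=B_{\pm k,\pm k}$. Complex conjugation gives $\beta_{-k}=\beta_k$. Expanding both resolvents to second order,

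$$2(\beta_k-\beta_0)=\mathbb E\Big[-B(D^++D^-)B+\sum_\pm BD^\pm B^\pm D^\pm B\Big]_{00}. \tag{13}$$

Set $h=\lambda^{1/(2s)}$ and $\Phi(z)=(h^2+|z|^2)^s$, so that $\lambda a_l=\Phi(hl)$ and $h|k|\le1$. Since $s\ge1$, the first and second derivatives of $\Phi$ are bounded by $c(1+\Phi)$. In particular, $1+\Phi$ changes by at most a constant factor over unit distances. This and Taylor's formula give

$$|D^\pm|\preceq ch|k|U,\qquad|D^++D^-|\preceq ch^2|k|^2U,\qquad\|U^{1/2}B^\pm U^{1/2}\|\le c\|W_1\|.$$

Since $U\succeq I$, equation (13) implies

$$|\beta_k-\beta_0|\le ch^2|k|^2\,\mathbb E\big(\|W_1\|^2+\|W_1\|^3\big).$$

Finally, $h^2|k|^2\le(\lambda a_k)^{1/s}$. ∎

**Lemma 4.** *If $c_1$ is small enough, then $\beta_\circ(\underline\lambda)\ge3$ and $\beta_\circ(\bar\lambda)\le1+o(1)$.*

*Proof.* The second bound follows from $\beta_\circ\le\mathbb E\|W_1\|$. For the first, we use

$$B_{\circ\circ}=\sup_{u\ne0}\frac{|u_\circ|^2}{\langle u,\Gamma u\rangle+\lambda\sum_ka_k|u_k|^2}.$$

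Consider coefficient vectors supported on the indices of the $2n$ largest eigenvalues. Let $Z$ be the Euclidean projection onto those vectors for which $\sum_ku_k\phi_k$ vanishes at the inputs of $D_1$. Then $\operatorname{tr}Z\ge n$. The $k$-th column $u$ of $Z$ satisfies $\langle u,\Gamma u\rangle=0$ and $u_k=|u|^2=Z_{kk}$.

In Model (I), exchangeability gives $\mathbb EZ_{11}\ge1/2$, and the first column gives $B_{11}\ge Z_{11}/(\lambda a_{2n})$.

In Model (S), choose $k$ with $Z_{kk}\ge1/2$ and shift that column by $-k$. The resulting function still vanishes at the inputs, and $a_l\le cn^{1/\gamma}$ on its frequency support.

In both cases $\beta_\circ\ge cn^{-1/\gamma}/\lambda$, with $c$ independent of $c_1$. ∎

### D.2. Concentration

Let $\bar W=\frac1p\sum_jW_j$. We have $W_j-I=W_jC_\lambda^{-1/2}(C-\hat C_j)C_\lambda^{-1/2}$. By (12), the independent operators $(W_j-I)\mathbf 1_{\mathcal E_j}$ have Hilbert–Schmidt norm at most $2\kappa^2\Lambda/\lambda$.

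By the inequality of Pinelis (1994), the mean of $p$ independent centered Hilbert-space variables of norm at most $b$ has norm larger than $bx/\sqrt p$ with probability at most $2e^{-x^2/2}$. Removing the indicators changes the expectation by $O(N^{-9})$ in operator norm. Since $p^{-1/2}=\tilde O(\lambda^r)$, we obtain

$$\|\bar W-\mathbb EW_1\|=\tilde O(\lambda^{r-1}). \tag{14}$$

The maps $\lambda\mapsto W_j$ are $O(N)$-Lipschitz on $I_n$. A union bound over a grid of mesh $N^{-2}$ therefore makes (14) uniform on $I_n$. Proposition 1 at level $\underline\lambda$ also gives, uniformly on $I_n$,

$$\|C_\lambda^{-1/2}(\hat C-C)C_\lambda^{-1/2}\|=\tilde O(\lambda^r). \tag{15}$$

For the centers, take $t=(\log^2N/m)^{1/\gamma}$. Since $m\ge n$, Proposition 1 gives

$$\tfrac12C_t\preceq\tilde C+tI\preceq\tfrac32C_t,\qquad \hat C_j\preceq c(m/n)C_t\quad\text{for all }j.$$

If $m\ge n^{(r-\gamma)/(1-\gamma)}$, then (7), (12) and (15) show that (8) holds with

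$$\tau=\tilde O(m^{1-1/\gamma}/n)=\tilde O(\lambda^r).$$

If $m=N$, the same conclusion holds, because $P^\perp\hat C_jP^\perp=0$ and $\|P^\perp CP^\perp\|\le2t$. The bounds on $\tilde C$ also give $\langle g,Cg\rangle\ge\|C\|/4$. All these events hold together with probability at least $1-1/N$.

### D.3. Completion of the Proof

We first compare $\hat\beta$ with $\beta_\circ$ on $I_n$. In the numerator of (5), make three replacements:

1. Replace $\hat Cg$ by $Cg$, using (15) and $A\preceq\Lambda C_\lambda^{-1}$.
2. Replace each $J_j$ by $H_j^{-1}$, using Lemma 2(a) with $v=Cg/\kappa$.
3. Replace $\bar W$ by $\mathbb EW_1$, using (14).

Each replacement costs $\tilde O(\lambda^{r-1})$, uniformly over unit vectors $g$. The result is $\sum_k\mu_k\beta_k|g_k|^2$. By Lemma 3 and $r\le2$, this sum equals $\beta_\circ\langle g,Cg\rangle+\tilde O(\lambda^{r-1})$. The denominator of (5) is $\langle g,Cg\rangle+\tilde O(\lambda^r)$. Hence

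$$|\hat\beta(\lambda)-\beta_\circ(\lambda)|=\tilde O(\lambda^{r-1})\qquad\text{on }I_n .$$

By Lemma 4 and continuity, $\hat\beta(\lambda)=2$ has a solution. By monotonicity, every $\lambda$ allowed in the theorem lies in $I_n$, and it then satisfies $|\beta_\circ-2|=\tilde O(\lambda^{r-1})$.

Finally,

$$C_\lambda^{1/2}\Delta=\big(\bar W-2C_\lambda^{1/2}H^{-1}C_\lambda^{1/2}\big)C_\lambda^{-1/2}f,$$

and $C_\lambda^{-1/2}f=C^{r-1}v'$ with $\|v'\|\le R$. Lemma 3 gives $\|(\mathbb EW_1-\beta_\circ I)C^{r-1}\|=\tilde O(\lambda^{r-1})$. Combining this with (14) and (15), we obtain $\|\Delta\|_\lambda=\tilde O(\lambda^{r-1})$.

The features are bounded, so $\operatorname{tr}(C_\lambda^{-1}\hat C)\le c\lambda^{-\gamma}$. Every $\lambda\in I_n$ equals $N^{-1/(2r+\gamma)}$ up to logarithmic factors. Parts (b) and (c) of Lemma 2 complete the proof. ∎

## E. Proof of Theorem 3

Let $\lambda_0=N^{-1/(2+\gamma)}$ and $t=\lambda_0/\sqrt{\log N}$. By Proposition 1, with probability at least $1-1/N$, both $\tilde C+tI$ and $\hat C+tI$ lie between $\frac12C_t$ and $\frac32C_t$. By (7), $\|P^\perp CP^\perp\|$ and $\|P^\perp\hat CP^\perp\|$ are then at most $3t$. This event does not involve the partition, $\lambda$ or $M$, and the rest of the proof is deterministic.

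Put $T=I-(-\Theta)^{M+1}$. The hypothesis on $\varrho$ places the spectrum of $T$ in $[\chi,2/\chi]$. It also gives $1+\varrho^M(2+\varrho)\le4/\chi$.

**Case $\lambda\ge\lambda_0$: the bias is large.** Here $C\preceq2H$. Since $\|P^\perp f\|\le c\sqrt t$, Lemma 1 gives

$$\|F_Mf-f+\lambda TJf\|_\rho\le ct=o(\lambda_0).$$

On the other hand,

$$\langle f,\lambda TJf\rangle=\lambda\langle Jf,TJf\rangle_H\ge\chi\lambda\langle f,Jf\rangle\ge\frac{\chi\lambda}{\kappa^2+\lambda}\|Pf\|^2\ge c\lambda_0 .$$

By (6), $\|F_Mf-f\|_\rho^2\ge c\lambda_0^2=cN^{-2/(2+\gamma)}$.

**Case $\lambda<\lambda_0$: the variance is large.** Here $C\preceq2(\lambda_0/\lambda)H$. For $v\in\mathcal H_m$, Lemma 1 gives $\|F_Mv-v\|_H\le2\sqrt\lambda\,\|v\|/\chi$. Therefore

$$\|F_Mv-v\|_\rho\le3\sqrt{\lambda_0}\,\|v\|/\chi.$$

Let $V$ be the span of the eigenvectors of $C$ with $\mu_k\ge49\lambda_0/\chi^2$. Its dimension is at least $c\lambda_0^{-\gamma}$. For $u\in V$ and $v=Pu$,

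$$\|v\|_\rho\ge\|u\|_\rho-\sqrt{3t}\,\|u\|\ge6\sqrt{\lambda_0}\,\|u\|/\chi\ge6\sqrt{\lambda_0}\,\|v\|/\chi.$$

It follows that $\|F_Mv\|_\rho\ge\frac12\|v\|_\rho$. Moreover,

$$\sum_iv(x_i)^2\le\tfrac32N\big(\|v\|_\rho^2+\lambda_0\|v\|^2\big)\le2N\|v\|_\rho^2.$$

Let $\Psi:\mathbb R^N\to L^2(\rho_X)$ be the linear map from the labels to $\bar f^M$. Since $F_MPu\ne0$ for nonzero $u\in V$, the label vectors $((Pu)(x_i))_i$ form a subspace of dimension $\dim V$. On this subspace, $\|\Psi y\|_\rho^2\ge|y|^2/(8N)$. The labels are conditionally independent, so the conditional variance of $\bar f^M$ is at least

$$\sigma_0^2\|\Psi\|_{\mathrm{HS}}^2\ge\frac{\sigma_0^2\dim V}{8N}\ge c\,\frac{\lambda_0^{-\gamma}}N=cN^{-\frac2{2+\gamma}} .\qquad ∎$$
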